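\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathfrak{C}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The lattice of embedded subsets:\\ a short proof of the structure theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedded subset of an $n$-element set is a partition together with one
distinguished block. Grabisch showed that embedded subsets, with a bottom element
added, form a lattice, and described for $n>2$ its operations, covers,
irreducible elements, intervals and maximal chains. We give a short
self-contained proof of this whole description, correcting two of its counting
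statements. The proof rests on one observation: once a point of the distinguished
block is fixed, the partition determines the block. We also give short proofs of
Grabisch's formula for the M\"obius function, and of his result that all
valuations are constant when $n>2$.
\end{abstract}

\section{Introduction}
In the games in partition function form of Thrall and Lucas \cite{thlu63}, what a
coalition $S$ earns depends on how the other players are grouped. Such a game is
therefore defined on pairs $(S,\pi)$, with $\pi$ a partition of the $n$ players
and $S$ a block of $\pi$. Grabisch \cite{gra10} called these pairs \emph{embedded
subsets} and ordered them componentwise. His main result
\cite[Proposition~2]{gra10}, which we call the structure theorem, says that adding
a bottom element produces a lattice $\C(n)_\bot$, and lists eleven groups of
properties of this lattice for $n>2$.

The proof in \cite{gra10} carries the block and the partition along together.
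Semimodularity is checked case by case, according to the role of the distinguished
block in two mergers. Chains are counted by quoting their number in the partition
lattice $\Pi(n)$ and applying twice a shuffle formula for products of posets.
Later, Rossi \cite{ros16} allowed $S$ to be empty, and showed that the enlarged
lattice is isomorphic to $\Pi(n+1)$ by adding a new point to $S$. This explains the
supremum and the height in $\C(n)_\bot$. However, the enlarged lattice has
different atoms, infima and lower intervals, so that further work is needed to
come back to $\C(n)_\bot$.

Our proof stays inside $\Pi(n)$. Fix a player $i$. The embedded subsets whose
distinguished block contains $i$ form a copy of $\Pi(n)$, and these $n$ copies
cover everything but the bottom. This isomorphism is not new. It is part of item
(viii) of the structure theorem, which \cite{gra10} reaches after the lattice
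properties, by comparing numbers of covers, and then applies to chains and to the
M\"obius function; it is also used in \cite{ros16}. Our contribution is to prove it
first, directly from the definition (Lemma~\ref{lem:lift}), and to derive the
theorem from it. We treat the following points.
\begin{enumerate}
\item The structure theorem, for $n>2$ (Section~\ref{sec:emsu}). The distinguished
  block disappears from the proof of semimodularity, and every chain count follows
  from one short induction (Section~\ref{sec:part}). No shuffle formula, auxiliary
  lattice or quoted enumeration is needed. Two of the eleven items are incorrect
  as printed in \cite{gra10}, and we prove them in corrected form
  (see Remark~\ref{rem:corr}).
\item The constancy of valuations, for $n>2$ (Section~\ref{sec:fun}). In
  \cite{gra10} this takes a system of thirteen equations for $n=3$, followed by an
  induction on $n$. Here the valuation identity is applied to three kinds of pairs,
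  without induction.
\item The M\"obius function (Section~\ref{sec:mob}), which is read off from the same
  lemma.
\end{enumerate}

\section{Preliminaries on partitions}\label{sec:part}
We mostly keep the notation of \cite{gra10}. Let $N:=\{1,\ldots,n\}$. The sizes of
sets $S,T,S_j$ are written $s,t,s_j$, and braces around small sets are often
dropped. The partitions of a set $S$ form a lattice $\Pi(S)$, in which
$\pi\leq\sigma$ means that each block of $\pi$ lies in a block of $\sigma$. The
blocks of $\pi\wedge\sigma$ are the nonempty intersections of a block of $\pi$ with
a block of $\sigma$. The bottom and top of $\Pi(n):=\Pi(N)$ are $\pi^\bot$ and
$\pi^\top$. For $\emptyset\neq A\subseteq N$, the partition $\pi^\bot_A$ consists of
$A$ and singletons. We write $\pi(i)$ for the block of $\pi$ containing $i$, and
$\stir{n}{k}$ for the number of partitions of $N$ into $k$ blocks.

A coarsening of $\pi$ amounts to a partition of the set of blocks of $\pi$. So if
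$\pi$ has $k$ blocks, contracting each of them to a point gives
\begin{equation}\label{eq:contract}
[\pi,\pi^\top]\cong\Pi(k).
\end{equation}
In particular, the partitions covering $\pi$ are those obtained by merging two of
its blocks.

In any finite poset, let $c(x,y)$ be the number of maximal chains of the interval
$[x,y]$. The next formula is known \cite[Proposition~1]{gra10}. An equivalent one
describes Kingman's coalescent, and is proved in \cite{kin82} by a similar
induction.

\begin{proposition}\label{prop:chains}
Let $\pi'\leq\pi=\{S_1,\ldots,S_k\}$, let $l_j$ be the number of blocks of $\pi'$
inside $S_j$, and put $d:=\sum_j(l_j-1)$. Then
\[
c(\pi',\pi)=\frac{d!}{2^d}\,l_1!\cdots l_k!.
\]
\end{proposition}
\begin{proof}
For $d=0$ both sides equal 1. For $d>0$, a maximal chain begins by merging two
blocks inside some $S_j$, which lowers $l_j$ and $d$ by one. By induction,
\[
c(\pi',\pi)=\sum_{j}\binom{l_j}{2}\frac{(d-1)!}{2^{d-1}}\,\frac{l_1!\cdots l_k!}{l_j}
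=\frac{(d-1)!}{2^{d}}\,l_1!\cdots l_k!\sum_j(l_j-1),
\]
and the last sum is $d$.
\end{proof}

\section{The structure theorem}\label{sec:emsu}
Let $\C(N)$, or $\C(n)$, be the set of pairs $S\pi:=(S,\pi)$ with
$S\in\pi\in\Pi(N)$, ordered by
\[
S'\pi'\sqsubseteq S\pi\iff S'\subseteq S\text{ and }\pi'\leq\pi.
\]
Its greatest element is $\top:=N\{N\}$. Adjoining a least element $\bot$ gives
$\C(n)_\bot$. The notation $S\pi$ never stands for $\bot$.

\begin{lemma}\label{lem:lift}
Let $S\pi\in\C(n)$.
\begin{itemize}
\item[(a)] For any $i\in S$, the map $\sigma\mapsto(\sigma(i),\sigma)$ is an
  isomorphism from $[\pi,\pi^\top]$ onto $[S\pi,\top]$. Hence
  $[S\pi,T\sigma]\cong[\pi,\sigma]$ whenever $S\pi\sqsubseteq T\sigma$.
\item[(b)] For $\emptyset\neq A\subseteq N$, we have $A\pi^\bot_A\sqsubseteq S\pi$
  if and only if $A\subseteq S$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\sigma\leq\tau$ implies $\sigma(i)\subseteq\tau(i)$, the map preserves
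and reflects the order, and it sends $\pi$ to $S\pi$. It is onto: if
$S\pi\sqsubseteq T\sigma$, then $\sigma\geq\pi$ and $i\in T$, so $T=\sigma(i)$.

(b) The inclusion $A\subseteq S$ already implies $\pi^\bot_A\leq\pi$.
\end{proof}

By (b), the atoms of $\C(n)_\bot$ are the elements $i\pi^\bot$, $i\in N$; those below
$S\pi$ are the ones with $i\in S$; and $A\pi^\bot_A$ is the supremum of the atoms
with $i\in A$.

Recall that a finite lattice is \emph{upper semimodular} if, whenever two distinct
elements cover the same element, their supremum covers both. It is \emph{upper
locally distributive} if, for every $x$ other than the top, the interval from $x$ to
the supremum of the elements covering $x$ is distributive. The lower notions are
dual. Distributive lattices are modular, and modular lattices are both upper and
lower semimodular.

The items below are numbered as in \cite[Proposition~2]{gra10}. Throughout,
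$\pi=\{S_1,\ldots,S_k\}$ with $S_1=S$. When $S'\pi'\sqsubseteq S\pi$, the partition
$\pi'$ has $k'$ blocks, of which $l_j$ lie in $S_j$.

\begin{proposition}[structure theorem]\label{prop:main}
Let $n>2$. Then $\C(n)_\bot$ is a lattice, and the following hold.
\begin{enumerate}
\item Given any $S\pi$ and $S'\pi'$, let $T\supseteq S$ and $T'\supseteq S'$ be
  blocks of $\pi\vee\pi'$, and let $\rho$ result from $\pi\vee\pi'$ by merging $T$
  and $T'$ if they differ. Then
  \[
  S\pi\vee S'\pi'=(T\cup T',\rho),\qquad
  S\pi\wedge S'\pi'=\begin{cases}
  (S\cap S',\pi\wedge\pi') & \text{if } S\cap S'\neq\emptyset,\\
  \bot & \text{otherwise.}\end{cases}
  \]
\item The lattice is complemented. Its bounds $\bot$ and $\top$ complement each
  other, and for $S\neq N$ every embedded subset $(N\setminus S,\sigma)$ is a
  complement of $S\pi$.
\item Within $\C(n)$, the element $S\pi$ has $\binom k2$ upper covers and
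  $\sum_{T\in\pi}2^{t-1}-k+2^{s-1}-1$ lower covers. In addition, the atoms cover
  $\bot$.
\item The join-irreducible elements are the atoms and the elements $i\pi^\bot_{ab}$
  with $i,a,b$ distinct. The meet-irreducible elements are the co-atoms, that is,
  the $S\pi$ with $k=2$.
\item The lattice is ranked, with height function $h(\bot)=0$, $h(S\pi)=n-k+1$. Its
  height is $n$.
\item The lattice is upper semimodular. It is not lower semimodular, hence neither
  modular nor distributive. It is neither upper nor lower locally distributive. It
  is not atomistic, hence not geometric.
\item For $1\leq k\leq n$ there are $k\stir nk$ elements of height $n-k+1$. There
  are $1+\sum_{k=1}^nk\stir nk$ elements in all.
\item For $i\in N$ and $S'\pi'\sqsubseteq S\pi$,
  \begin{align*}
  [i\pi^\bot,\top]&\cong\Pi(n),\\
  [\bot,S\pi]&\cong\big(\C(S)\times\Pi(S_2)\times\cdots\times\Pi(S_k)\big)\cup\{\bot\},\\
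  [S\pi,\top]&\cong\Pi(k)\cong[1\pi^\bot,\top]_{\C(k)},\\
  [S'\pi',S\pi]&\cong[\pi',\pi]\cong[p\pi^\bot,\tilde S\tilde\pi]_{\C(k')}.
  \end{align*}
  A subscript names the poset in which the interval is taken, and
  $p,\tilde S,\tilde\pi$ are the images of $S',S,\pi$ when each block of $\pi'$ is
  contracted to a point.
\item Each of $\C(n)_\bot$ and $\C(n)$ has $(n!)^2/2^{n-1}$ maximal chains.
\item For every $S\pi$,
  \[
  c(\bot,S\pi)=\frac{s\,(n-k)!}{2^{n-k}}\,s!\,s_2!\cdots s_k!,\qquad
  c(S\pi,\top)=\frac{k!\,(k-1)!}{2^{k-1}}.
  \]
  The latter is $1/k$ times the number of maximal chains of $\C(k)_\bot$.
\item For $S'\pi'\sqsubseteq S\pi$,
  \[
  c(S'\pi',S\pi)=\frac{(k'-k)!}{2^{k'-k}}\,l_1!\cdots l_k!.
  \]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $i\in S$ and $j\in S'$. By Lemma~\ref{lem:lift}(a), the common upper
bounds are the $(\sigma(i),\sigma)$ such that $\sigma\geq\pi\vee\pi'$ and
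$\sigma(i)=\sigma(j)$, that is, such that $\sigma\geq\rho$. The least of them is
$(\rho(i),\rho)=(T\cup T',\rho)$. If $S\cap S'$ is nonempty, it is a block of
$\pi\wedge\pi'$, so the componentwise infimum lies in $\C(n)$. Otherwise no embedded
subset lies below both elements. Thus $\C(n)_\bot$ is a lattice.

(ii) By (i), the infimum of $S\pi$ and $(N\setminus S,\sigma)$ is $\bot$, and the
distinguished block of their supremum is $N$.

(iii) By Lemma~\ref{lem:lift}(a), a relation $S'\pi'\sqsubseteq S\pi$ is a cover
exactly when $\pi$ covers $\pi'$. So one moves up from $S\pi$ by merging any two of
the $k$ blocks. One moves down by splitting a block $T$ in two, in one of $2^{t-1}-1$
ways, and then distinguishing a block inside $S$. There are two choices for this
block if $T=S$, and one otherwise. The number of lower covers is therefore
\begin{equation}\label{eq:lower}
2\,(2^{s-1}-1)+\sum_{T\in\pi,\ T\neq S}(2^{t-1}-1).
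\end{equation}

(iv) Join-irreducible elements are those with exactly one lower cover. Atoms have
this property. For any other $S\pi$, the number \eqref{eq:lower} equals 1 exactly
when one block $T\neq S$ is a pair and all remaining blocks are singletons. Dually,
$\binom k2=1$ exactly when $k=2$, while $\bot$ has $n$ upper covers.

(v) The function $h$ equals 1 on atoms, and each merger raises it by one.

(vi) Let $x\neq y$ cover $z$. For upper semimodularity it suffices to find a common
upper bound of height $h(z)+2$. If $z=\bot$, then $x=i\pi^\bot$ and $y=j\pi^\bot$, and
we take $ij\,\pi^\bot_{ij}$. Otherwise, by Lemma~\ref{lem:lift}(a), we are dealing with
two different mergers in one partition, and we perform both.

The two co-atoms with partition $\{1,N\setminus 1\}$ have infimum $\bot$ and height
$n-1\geq2$. So the lattice is not lower semimodular, and hence not distributive. As
the interval from the infimum of the co-atoms to $\top$ is the whole lattice, lower
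local distributivity fails too. Upper local distributivity fails at any $S\pi$ with
$k=3$, since $[S\pi,\top]\cong\Pi(3)$ is the five-element diamond. Finally,
$1\pi^\bot_{23}$ is join-irreducible and is not an atom.

(vii) Choose a partition into $k$ blocks, then one of its blocks, and use (v).

(viii) An embedded subset below $S\pi$ consists of a partition of each $S_j$, with a
block distinguished in the partition of $S_1$, and these data are compared
componentwise. This is the second line. The other three are
Lemma~\ref{lem:lift}(a) combined with the contraction \eqref{eq:contract}, which in
the last line carries $[\pi',\pi]$ onto $[\pi^\bot,\tilde\pi]$.

(ix)--(xi) These counts hold for every $n\geq1$. Lemma~\ref{lem:lift}(a) and
Proposition~\ref{prop:chains} give (xi), of which the value of $c(S\pi,\top)$ is a
special case. A maximal chain of $[\bot,S\pi]$ passes through exactly one of the $s$
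atoms below $S\pi$, so $c(\bot,S\pi)=s\,c(\pi^\bot,\pi)$. This is the first formula
of (x). Taking $S\pi=\top$ gives (ix), since deleting $\bot$ does not change the
number of maximal chains. Then (ix) for $\C(k)_\bot$ gives the last claim of (x).
\end{proof}

\begin{remark}\label{rem:corr}
Two items correct the statement in the arXiv version of \cite{gra10}. In (vii), the
number $k\stir nk$ is assigned there to height $k$; for $n=3$ this would give one
atom instead of three. In (xi), the factor $(k'-k)!$ is printed there as
$l_1(k'-k)$; this would give two maximal chains from $1\{1,2,3\}$ to its upper cover
$12\{12,3\}$. We have also made explicit that the formula in (iii) does not count
$\bot$.
\end{remark}

\section{Valuations on $\C(n)_\bot$}\label{sec:fun}
A real function $f$ on a lattice is a \emph{valuation} if
$f(x)+f(y)=f(x\vee y)+f(x\wedge y)$ for all $x,y$. An \emph{additive game} is a
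valuation on $\C(n)_\bot$ with $f(\bot)=0$. The lattice $\C(2)_\bot$ is Boolean, so its
height is a strictly monotone valuation. For larger $n$ we have the following result
of \cite[Section~4]{gra10}.

\begin{proposition}
For $n>2$, every valuation $f$ on $\C(n)_\bot$ is constant.
\end{proposition}
\begin{proof}
For $i\in N$, let $x_i$ and $y_i$ be the co-atoms with distinguished blocks $\{i\}$
and $N\setminus i$ respectively. Every embedded subset $i\sigma$ is a complement of
$y_i$, so
\begin{equation}\label{eq:val}
f(i\sigma)+f(y_i)=f(\top)+f(\bot).
\end{equation}
In particular $f(i\sigma)$ does not depend on $\sigma$.

Now take $S\pi$ with $s\geq2$, and $i\in S$. The distinguished block of
$S\pi\wedge x_i$ is $\{i\}$, so $f(S\pi\wedge x_i)=f(x_i)$. Also
$S\pi\vee x_i=\top$, because $S$ meets both $\{i\}$ and $N\setminus i$. Hence
$f(S\pi)=f(\top)$.

Since $n>2$, this applies to $y_i$, and \eqref{eq:val} becomes $f(i\sigma)=f(\bot)$.
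The valuation identity for two distinct atoms now reads
$2f(\bot)=f(\top)+f(\bot)$, so $f(\top)=f(\bot)$.
\end{proof}

\begin{corollary}
For $n>2$, every additive game is identically zero.
\end{corollary}

\section{The M\"obius function}\label{sec:mob}
The M\"obius function $\mu$ of a finite poset is determined by $\mu(x,x)=1$ together
with either of the recursions $\sum_{z\in[x,y]}\mu(x,z)=0$ and
$\sum_{z\in[x,y]}\mu(z,y)=0$, for $x<y$ (see \cite{rot64}). The two parts of
Lemma~\ref{lem:lift} give the two formulas of \cite[Section~5]{gra10}.

\begin{proposition}
In $\C(n)_\bot$, for $S'\pi'\sqsubseteq S\pi$ and with the notation of
Proposition~\ref{prop:main},
\[
\mu(\bot,S\pi)=\begin{cases}(-1)^s & \text{if }\pi=\pi^\bot_S,\\
0 & \text{otherwise,}\end{cases}
\qquad
\mu(S'\pi',S\pi)=(-1)^{k'-k}\prod_{j=1}^k(l_j-1)!.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lift}(b), the values proposed for $\mu(\bot,\cdot)$, together with
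$\mu(\bot,\bot)=1$, add up over $[\bot,S\pi]$ to $\sum_{A\subseteq S}(-1)^{|A|}=0$.
This proves the first formula.

By Lemma~\ref{lem:lift}(a), the second is the classical formula for $\mu(\pi',\pi)$
in $\Pi(n)$ (see \cite{rot64}). We recall the standard verification. To a partition
$\sigma\leq\pi$ with $m_j$ blocks inside $S_j$, give the weight
$\prod_j(-1)^{m_j-1}(m_j-1)!$. For any $\pi'\leq\pi$, the total weight of
$[\pi',\pi]$ is
\[
\prod_{j=1}^k\ \sum_{m=1}^{l_j}\stir{l_j}{m}(-1)^{m-1}(m-1)!.
\]
The $j$th factor is the coefficient of $X$ in
$\sum_m\stir{l_j}{m}X(X-1)\cdots(X-m+1)=X^{l_j}$. So the total is 1 if $\pi'=\pi$ and
0 otherwise, and the weight of $\sigma$ is $\mu(\sigma,\pi)$.
\end{proof}

\section{Concluding remarks}
The two parts of Lemma~\ref{lem:lift} separate what $\C(n)_\bot$ inherits from
partitions and what it inherits from subsets.
\begin{itemize}
\item Every interval that avoids $\bot$ is isomorphic to an interval of $\Pi(n)$. Its
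  chains and its M\"obius function do not depend on the distinguished blocks.
\item The atoms below $S\pi$ are indexed by the players in $S$, and their suprema by
  the subsets of $S$. This accounts for the factor $s$ in $c(\bot,S\pi)$ and for the
  sign $(-1)^s$ in $\mu(\bot,S\pi^\bot_S)$.
\end{itemize}
In the language of games, a maximal chain of $\C(n)_\bot$ is a sequence of mergers
from the singletons to the grand coalition, together with one player whose coalition
is followed along the way.

\end{document}
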